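\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\B}{\mathfrak B}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Non-Cancellable Short-Term Reinsurance under Dividend Ratcheting:\\ A Three-Halves Law and the Brjuno Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an insurer that maximizes expected discounted dividends in a Brownian risk model with non-cheap proportional reinsurance. The dividend rate is taken from a finite set and is never cut. Treaties can be bought at any time but cannot be cancelled. They expire after one of finitely many terms, all proportional to a parameter $\delta$. We estimate the loss relative to freely adjustable reinsurance as $\delta\to0$, for an insurer that starts without treaties and below the first dividend threshold. If the freely adjusting insurer moves in and out of the reinsurance market, the loss has exact order $\delta^{3/2}$, whatever the terms. If it always cedes a share bounded away from zero, the loss is at least of order $\delta^2$, and we give a necessary and sufficient arithmetic condition on the terms for this order to be attained. For two terms, the condition is that their ratio be a Brjuno number. In both regimes, renewing all treaties on a common date loses order $\delta$. The upper bounds are obtained by constructing staggered purchasing strategies.
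\end{abstract}

\section{Introduction}
Since de Finetti (1957), the expected discounted dividends paid before ruin have been a standard measure of the value of an insurer. Proportional reinsurance was added to the diffusion version of this problem by Taksar and Zhou (1998) and H{\o}jgaard and Taksar (1999). The optimal retention in these papers is a function of the current reserve, so cover is bought and given back infinitely often.

Several authors have limited this freedom. For dividends, the ratcheting constraint forbids any cut. In the Brownian model, Albrecher et al.\ (2022) solve the problem with finitely many rates, and Guan and Xu (2024) solve it with an interval of rates. For reinsurance, irreversible purchases are studied by Brachetta and Ceci (2021), Yan et al.\ (2022) and Federico et al.\ (2024). Boonen and Dela Vega (2024), whose work is our starting point, impose both constraints. Because a treaty can be neither terminated early nor resold, they require the ceded share to be nondecreasing.

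A treaty in their model lasts forever, whereas an actual treaty expires. An insurer that cannot cancel can still reduce its cover by waiting, and it can do so quickly if its expiry dates are spread out. How much, then, does irreversibility cost, and how should cover be bought?

The difficulty is that each purchase returns as an expiry, so the state is the whole schedule of expiries. Such echoes are known from deterministic vintage capital models (Boucekkine et al., 1997; Fabbri and Gozzi, 2008). For irreversible investment under uncertainty with a building delay, A\"id et al.\ (2015) remove the delay by a change of variable. We know of no such reduction for a finite lifetime. Asymptotic results on tracking a random target, such as those of Cai et al.\ (2017) and Nutz and Voss (2026), concern small adjustment costs, and there a trade does not come back at a later date.

In this work, we keep the reserve dynamics and the dividend ratchet of Boonen and Dela Vega (2024). We allow any retention in $[0,1]$ and give the treaties terms $\delta\theta_1,\dots,\delta\theta_d$. We assume that reinsurance is not cheap, that no treaty is in force initially, and that the initial reserve is below the first dividend threshold. The loss is measured against freely adjustable reinsurance, as $\delta\to0$.

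There are two main results. The first concerns the case in which the freely adjusting insurer, at some dividend rate, reinsures at low reserves but not at high reserves. A common renewal date then loses order $\delta$, while optimal staggering loses order $\delta^{3/2}$. No finite menu of terms improves this exponent.

The second concerns the case in which that insurer always cedes a share bounded away from zero. The best possible order is then $\delta^2$, and whether it is attained depends on the arithmetic of the menu. For two terms $\delta$ and $\theta\delta$, it is attained if and only if $\theta$ is irrational and the denominators $Q_k$ of its continued fraction convergents satisfy
\begin{equation}\label{brjuno}
\sum_k\frac{\log Q_{k+1}}{Q_k}<\infty .
\end{equation}
This is the condition of Brjuno (1971), which Yoccoz (1995) proved to be sharp for the linearization of holomorphic germs. To our knowledge, it has not previously arisen in a dividend or reinsurance problem. We prove the corresponding criterion for every finite menu.

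The proofs borrow several ideas. The benchmark is solved by the tangency recursion of Albrecher et al.\ (2022). Viewing the loss as a tracking error is standard for small frictions; see Cai et al.\ (2017). Our strategy keeps wavelet coefficients of the purchase schedule in corridors by a singular drift, as in the Markovian pursuit of Lifshits and Setterqvist (2015). It keeps the purchase rate positive by imitating a Riesz product.

Section \ref{s:model} sets up the model and solves the benchmark. Section \ref{s:main} states the two theorems, Section \ref{s:strat} explains the strategies, and Section \ref{s:ex} gives examples. Open questions are listed in Section \ref{s:conc}. The auxiliary results are proved in Appendix \ref{a:A} and the theorems in Appendix \ref{a:B}.

\section{Model}\label{s:model}
Let $W$ be a Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. If the insurer cedes the share $Y_t\in[0,1]$ and pays dividends at rate $C_t$, its reserve satisfies
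\[
dX_t=[\mu(1-Y_t)-b-C_t]\,dt+\sigma(1-Y_t)\,dW_t,\qquad X_0=x>0 .
\]
Here $\mu,\sigma,b>0$. The condition $b>0$ says that the reinsurer's loading exceeds the insurer's. The process $C$ is adapted, right-continuous and nondecreasing, with values in $\mathscr C=\{c_1,\dots,c_m\}$, where $0\le c_1<\dots<c_m$ and $m\ge2$. For $q>0$ and $\tau:=\inf\{t:X_t<0\}$, the payoff is
\[
J(x;Y,C)=\E\int_0^\tau e^{-qt}C_t\,dt .
\]
Fix a menu $\Theta=\{\theta_1,\dots,\theta_d\}$ with $1=\theta_1<\dots<\theta_d=:\bar\theta$ and $d\ge1$.

\begin{definition}
A \emph{$\delta$-cover} is a process
\[
Y_t=\sum_{a=1}^d\big(I^a_t-I^a_{t-\delta\theta_a}\big),
\]
where each $I^a$ is adapted, right-continuous, nondecreasing and zero on $(-\infty,0)$. It is \emph{admissible} if $Y\le1$. It has a \emph{common renewal date} if only $I^1$ increases, and only at multiples of $\delta$.
\end{definition}

Thus $I^a_t$ is the total share bought up to time $t$ with term $\delta\theta_a$. We call the treaties in force the \emph{book}. Let $V^\delta(x)$ be the supremum of $J$ over $C$ and over admissible $\delta$-covers. Let $V^\delta_{\rm cr}(x)$ be the supremum when a common renewal date is required, and $V^0(x)$ the supremum when every progressively measurable $Y\in[0,1]$ is allowed. We study
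\[
\mathcal R(\delta):=V^0(x)-V^\delta(x),\qquad \mathcal R_{\rm cr}(\delta):=V^0(x)-V^\delta_{\rm cr}(x).
\]

\begin{remark}
A perpetual treaty is reproduced by renewing a finite one forever. Hence every nondecreasing cover, and in particular every reinsurance strategy of Boonen and Dela Vega (2024), is a $\delta$-cover.
\end{remark}

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the model, on $x$ and on $\Theta$, but not on $\delta$ or on the strategy. Statements involving $\delta$ are meant for all sufficiently small $\delta$. Define
\[
\mathcal L^{y,c}U:=\tfrac12\sigma^2(1-y)^2U''+(\mu(1-y)-b-c)U'-qU+c,\qquad
g(\alpha):=\frac{\mu}{\sigma^2}\begin{cases}1/\alpha,&0<\alpha\le1,\\2-\alpha,&\alpha\ge1.\end{cases}
\]
The next proposition solves the benchmark. Second derivatives at junctions are taken from the right.

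\begin{proposition}\label{bench}
There are functions $U_j,\alpha_j$ on $\mathbb R$, $1\le j\le m$, and thresholds $z_1,\dots,z_{m-1}\in[0,\infty)$, $z_m=\infty$, with the following properties.
\begin{itemize}
\item[(i)] $U_j(0)=0$, $U_j'>0$, and
\begin{equation}\label{ode}
U_j''=-g(\alpha_j)U_j',\qquad \alpha_j=\frac2\mu\Big(b+c_j+\frac{qU_j-c_j}{U_j'}\Big).
\end{equation}
The functions $\alpha_j,1/\alpha_j,\alpha_j',\alpha_j''$ are bounded, and $\alpha_j'>0$ for $j<m$. The function $\alpha_m$ is constant, $g(\alpha_m)>0$, and $U_m(x)=\frac{c_m}q(1-e^{-g(\alpha_m)x})$.
\item[(ii)] Let $V_j=U_j$ on $[0,z_j)$ and $V_j=V_{j+1}$ on $[z_j,\infty)$. Then $V_j$ is $C^1$ and $\mathcal L^{y,c_j}V_j\le0$ for $y\in[0,1]$. For $j<m$, we have $V_j>V_{j+1}$ on $(0,z_j)$ and $V_j'\le1$ on $[z_j,\infty)$.
\item[(iii)] If $k$ is the first index after $j$ with $z_k>z_j$, then $U_j$ and $U_k$ are tangent at $z_j$, and $\alpha_k(z_j)\le\alpha_j(z_j)$.
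\item[(iv)] $V^0=V_1$. It is optimal to pay $c_j$ and to cede $(1-\alpha_j(X_t))^+$, where $j$ is the first index with $z_j>\max_{s\le t}X_s$.
\end{itemize}
\end{proposition}

With $\lambda=1-\alpha_j$ and $y\in[0,1]$, substitution of \eqref{ode} gives
\begin{equation}\label{loss}
-\mathcal L^{y,c_j}U_j=\frac\mu2U_j'\begin{cases}(y-\lambda)^2/\alpha_j,&\lambda\ge0,\\ y^2+|\lambda|(2-y)y,&\lambda<0.\end{cases}
\end{equation}
This is comparable to $U_j'\,\ell(y,\lambda)$, where $\ell(y,\lambda):=(y-\lambda^+)^2+y\lambda^-$.

\section{Main Results}\label{s:main}
We take $0<x<z_1$, so that the benchmark starts at the lowest dividend rate. The rates below $c_m$ that it uses are indexed by
\[
\mathcal J:=\{j<m: z_j>z_i\text{ for all }i<j\}.
\]

\subsection{Intermittent Reinsurance}
Suppose first that, at some dividend rate, the benchmark reinsures only when the reserve is low.

\begin{theorem}\label{thm1}
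Let $0<x<z_1$, and suppose that $\alpha_j(0)<1<\alpha_j(z_j)$ for some $j\in\mathcal J$. Then, for every finite menu $\Theta$,
\[
\mathcal R(\delta)\asymp\delta^{3/2}\qquad\text{and}\qquad\mathcal R_{\rm cr}(\delta)\asymp\delta .
\]
\end{theorem}

\subsection{Permanent Reinsurance}
Let $\|s\|$ be the distance from $s$ to $\mathbb Z$. For $r\ge1$, define
\[
Q(r):=\min\Big\{Q\in\{1,2,\dots\}:\max_a\|Q\theta_a\|\le\frac1r\Big\},\qquad
\B(r):=\sum_{0\le i\le\log_2r}\frac1{Q(2^i)} .
\]
The function $Q$ is finite by Dirichlet's theorem, and it is nondecreasing. Hence $1\le\B(r)\le1+\log_2r$ and $\B(2r)\le2\B(r)$.

\begin{theorem}\label{thm2}
Let $0<x<z_1$, and suppose that $\alpha_j(z_j)<1$ for every $j\in\mathcal J$. Then $\mathcal R_{\rm cr}(\delta)\asymp\delta$, and for every finite menu $\Theta$,
\begin{equation}\label{main}
\delta^2\,\B(1/\delta)\lesssim\mathcal R(\delta)\lesssim\delta^2\,\B(1/\delta)^2 .
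\end{equation}
Consequently, $\mathcal R(\delta)\asymp\delta^2$ if $\sum_{i\ge0}1/Q(2^i)<\infty$, and $\mathcal R(\delta)/\delta^2\to\infty$ otherwise. For $\Theta=\{1,\theta\}$, the series converges if and only if $\theta$ is irrational and satisfies \eqref{brjuno}.
\end{theorem}

\begin{remark}
The proof of the lower bound in \eqref{main} uses the fact that the book is initially empty. When $\B$ is unbounded, we do not determine the exact order between the two bounds.
\end{remark}

\begin{remark}
For two dividend rates and $x<z_1$, only two cases fall outside the theorems. If $\alpha_1(0)\ge1$, the benchmark cover is nondecreasing and $\mathcal R=0$. The borderline case $\alpha_1(z_1)=1$ is not treated.
\end{remark}

\section{Derivation of the Strategies}\label{s:strat}
By \eqref{loss}, the insurer should make its cover follow the positive part of $\Lambda=1-\alpha_j(X)$. This target is a diffusion between dividend increases, and by Proposition \ref{bench}(iii) it can only jump upward. The theorems therefore rest on two results about tracking, which make no reference to dividends. In both, $K\ge1$ is fixed, and $\beta,\gamma$ are progressively measurable with
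\[
|\beta|\le K,\qquad 1/K\le|\gamma|\le K .
\]

\begin{proposition}\label{upper}
Let $T\le\infty$ be a stopping time. Let $\Lambda$ be the sum of $\Lambda^c_t=\Lambda_0+\int_0^{t\wedge T}(\beta\,ds+\gamma\,dW)$ and an adapted right-continuous step process with at most $K$ jumps, all upward and none after $T$. Assume that $-K\le\Lambda\le1-1/K$. Then there is an admissible $\delta$-cover with
\[
\E\int_0^\infty e^{-qt}\ell(Y_t,\Lambda_t)\,dt\lesssim\delta^{3/2}.
\]
If also $\Lambda\ge1/K$, the right-hand side can be replaced by $\delta^2\B(1/\delta)^2$.
\end{proposition}

\begin{proposition}\label{lower}
Let $d\Lambda=\beta\,dt+\gamma\,dW$, let $T\le1$ be a stopping time, and let $Y$ be an admissible $\delta$-cover. Put $\mathcal E:=\E\int_0^T(Y_t-\Lambda_t^+)^2dt$.
\begin{itemize}
\item[(i)] If $\Lambda>0$ on $[0,T]$ and $\Pb(T=1)\ge1/K$, then $\mathcal E\gtrsim\delta^2\B(1/\delta)$.
\item[(ii)] Even if a book is in force at time $0$,
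\[
\mathcal E+\delta^2\gtrsim\delta\,\E\int_0^T\one\{\sqrt\delta\le\Lambda_t\le2\sqrt\delta\}\,dt .
\]
If all expiries lie on a fixed grid of mesh $\delta$, the event can be replaced by $\{\Lambda_t\ge\sqrt\delta\}$.
\end{itemize}
\end{proposition}

The strategy of Proposition \ref{upper} is easiest to describe in \emph{rescaled units}, in which time is divided by $\delta$ and cover by $\sqrt\delta$. The terms become $\theta_a$, the volatility of the target is unchanged, and its drift is at most $K\sqrt\delta$. Integrated losses are divided by $\delta^2$. The strategy has three layers.

\begin{itemize}
\item[(i)] \emph{Running a ladder.} A ladder is a book that expires at a steady rate $M$. Rapid fluctuations of the target are passed through chains of renewals of different lengths, so that their echoes are dispersed. What remains is corrected scale by scale. The loss per unit of time is $O(\B^2/M^2)$.
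\item[(ii)] \emph{Building a ladder.} After time $t$, chains of renewals can reach any date up to an error of order $1/Q(t)$. Converting part of an arbitrary book into a ladder of rate $M$ during $[t/2,t]$ therefore costs $O(M^2/(tQ(t)^2))$. Running it during $[t,2t]$ costs $O(t\B^2/M^2)$. The best $M$ gives $O(\B/Q(t))$, and the sum over dyadic $t$ is $O(\B^2)$.
\item[(iii)] \emph{Starting again.} The construction is restarted, at the latest, when the target has changed by a fixed fraction. This happens rarely if the target stays away from zero. If it crosses zero, the restarts cost $O(\delta^{-1/2})$ in total, which is $O(\delta^{3/2})$ in the original units.
\end{itemize}

\section{Illustrations}\label{s:ex}
Both regimes occur with two dividend rates, and the hypotheses can be checked by hand. By Proposition \ref{bench}(ii), $z_1>0$ whenever $U_2'(0)>1$.

First take $\mu=10$, $\sigma=1.5$, $b=2$, $q=0.1$ and $\mathscr C=\{2,4\}$, as in the second example of Boonen and Dela Vega (2024). Equation \eqref{ode} gives $(1.2-\alpha_2)(2-\alpha_2)=0.0045$, so $\alpha_2\approx1.194$ and $U_2'(0)\approx143$. Moreover, $\alpha_1(0)<2(b+c_1)/\mu=0.8$ and $\alpha_1(z_1)\ge\alpha_2>1$. Theorem \ref{thm1} applies to every $x\in(0,z_1)$.

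Next take $\mu=\sigma=20$, $b=1$, $q=0.5$ and $\mathscr C=\{0,2\}$. Then $\alpha_2=0.15$, $\alpha_1(0)=0.1$ and $U_1'(0)\ge U_2'(0)=4/3$. While $\alpha_1\le1$, \eqref{ode} shows that $(\alpha_1-0.05)(U_1')^2$ is constant, so $U_1'>0.3$. Since $U_1\le4$ on $[0,z_1]$, \eqref{ode} then gives $\alpha_1<0.77$ there. Hence $\alpha_1(z_1)<1$, and Theorem \ref{thm2} applies to every $x\in(0,z_1)$.

In the second example, the menu $\{1,\theta\}$ loses order $\delta^2$ for $\theta=\sqrt2$, and indeed for almost every $\theta$. A menu of rational terms loses at least order $\delta^2\log(1/\delta)$. Irrationality alone is not enough: if $Q_{k+1}\ge e^{Q_k}$ infinitely often, then $\mathcal R(\delta)/\delta^2\to\infty$.

\section{Conclusion}\label{s:conc}
In the two regimes studied here, most of the loss incurred with short non-cancellable treaties and a common renewal date can be avoided by staggering. What remains has order $\delta^{3/2}$ when reinsurance is intermittent. When reinsurance is permanent and the book starts empty, it has order $\delta^2$ exactly under a Brjuno condition on the terms. The leading constants, the exact order when that condition fails, and the corresponding questions for the Cram\'er--Lundberg model are not settled here.

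\appendix
\section{Proofs of Sections \ref{s:model} and \ref{s:strat}, and Intermediate Lemmas}\label{a:A}

\begin{proof}[Proof of Proposition \ref{bench}]
Fix $c=c_j$. Put $\bar\alpha=2(b+c)/\mu$ and $f(\alpha)=2q/\mu+(\alpha-\bar\alpha)g(\alpha)$. The function $g$ is $C^1$ and decreases strictly from $+\infty$ to $-\infty$, while $1/(\bar\alpha-\alpha)$ increases on each side of $\bar\alpha$. Thus $f$ has exactly two zeros $0<\alpha_-<\bar\alpha<\alpha_+$. It is positive between them, and $g(\alpha_-)>0>g(\alpha_+)$.

Let $p_-=2c/(\mu(\bar\alpha-\alpha_-))$. For positive $p\ge p_-$, solve
\[
\alpha'=f(\alpha),\quad\alpha(0)=\bar\alpha-\frac{2c}{\mu p},\qquad U''=-g(\alpha)U',\quad U(0)=0,\quad U'(0)=p,
\]
and call the solution $U^p$. Since $((\alpha-\bar\alpha)U')'=2qU'/\mu$, \eqref{ode} holds. For $j=m$, take $p=p_-$, so that $\alpha\equiv\alpha_-$. If $p>p_-$, then $\alpha$ increases strictly from $\alpha_-$ to $\alpha_+$. In that case $\log U'$ is strictly convex and $U(\infty)=\infty$.

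We proceed by backward induction, including the hypothesis that $V_{j+1}'$ stays at most $1$ once it is at most $1$. For large $p$ we have $U^p\ge V_{j+1}$ on $[0,\infty)$, because $(U^p)'(x)\ge pe^{-g(\alpha_-)x}$ and $V_{j+1}$ is bounded and Lipschitz. For $p$ near $p_-$ this fails, because the limit of $U^p$ is at most $c/q<V_{j+1}(\infty)$. Let $U_j=U^p$ for the least $p$ for which it holds. Then $U_j$ is tangent to $V_{j+1}$ somewhere in $[0,\infty)$, since otherwise $p$ could be lowered. Let $z_j$ be the first such point.

Just to the right of $z_j$ we have $V_{j+1}=U_k$, with $k$ as in (iii). Hence $U_j''(z_j)\ge U_k''(z_j)$, that is, $\alpha_j(z_j)\ge\alpha_k(z_j)$. By \eqref{ode},
\[
\alpha_j(z_j)-\alpha_k(z_j)=\frac2\mu(c_k-c_j)\Big(\frac1{U_j'(z_j)}-1\Big).
\]
So $V_j'\le1$ at $z_j$, and hence on $[z_j,\infty)$. Convexity of $\log U_j'$ passes the induction hypothesis to $V_j$. The inequality $\mathcal L^{y,c_j}V_j\le0$ follows from \eqref{loss} below $z_j$. Above $z_j$, it follows from $\mathcal L^{y,c_j}V=\mathcal L^{y,c_{j+1}}V+(c_{j+1}-c_j)(V'-1)$.

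Finally, write $C_t=c_{j(t)}$ with $j(0-)=1$. The $V_j$ are $C^1$, piecewise $C^2$, bounded and Lipschitz. The It\^o--Tanaka formula gives, for every strategy,
\begin{equation}\label{ident}
V_1(x)-J=\E\int_0^\tau e^{-qt}\big(-\mathcal L^{Y_t,C_t}V_{j(t)}\big)(X_t)\,dt+\E\sum_{t\le\tau}e^{-qt}\big(V_{j(t-)}-V_{j(t)}\big)(X_t).
\end{equation}
All terms are nonnegative. They vanish for the strategy in (iv), which exists because its coefficients are Lipschitz between dividend increases.
\end{proof}

The rest of this appendix uses rescaled units, and its notation is local. We use three standard facts besides the Burkholder--Davis--Gundy (BDG), Hardy and Hardy--Littlewood inequalities.

\begin{itemize}
\item[(F1)] \emph{Khinchin's flatness theorem} (see Kannan and Lov\'asz, 1988). If $\mathcal K\subset\mathbb R^d$ is a symmetric convex body and $\max_{l\in\mathcal K}l\cdot p\ge1$ for all $p\in\mathbb Z^d\setminus\{0\}$, then $K_d\mathcal K+\mathbb Z^d=\mathbb R^d$, where $K_d$ depends only on $d$.
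\item[(F2)] \emph{Wavelets} (Daubechies, 1992). There are an orthonormal scaling function $\varphi$ and an associated wavelet $\psi$, both $C^2$ and supported in $[0,L]$ for an integer $L$, with $\sum_l\varphi(\cdot-l)=1$ and $\int\psi=0$. We write $\Pi_j$ for the projection onto the span of the $\varphi(2^j\cdot-l)$. It is local, reproduces constants, and commutes with integer shifts for $j\ge0$.
\item[(F3)] \emph{Kolmogorov's chaining bound.} Let $H$ be a continuous or discrete-time process with $\|H_t-H_s\|_{L^p}\le|t-s|^{1/2}$ for some $p>2$. Then its oscillation over an interval of length $S$ has $L^p$ norm at most $K_p\sqrt S$.
\end{itemize}

The first lemma describes the set $\mathcal S$ of finite sums of terms, that is, the possible lengths of a chain of renewals.

\begin{lemma}\label{arith}
There is a constant $K_\Theta$ such that the following hold for all $r\ge1$.
\begin{itemize}
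\item[(i)] Every closed interval of length $K_\Theta/Q(r)$ in $[K_\Theta r,\infty)$ meets $\mathcal S$.
\item[(ii)] There are a probability measure $\nu_r$ and measures $F^a_r$ of mass $O(r)$, all finitely supported in $[0,\infty)$, such that for every function $Z$ and every interval $J$,
\[
Z-\nu_r*Z=\sum_{a=1}^dF_r^a*\big(Z-Z(\cdot-\theta_a)\big),\qquad\sum_{l\in\mathbb Z}\nu_r(J+l)\lesssim|J|+\frac1{Q(r)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $Q=Q(r)$ and let $\mathcal K=\{l:|\sum_al_a\theta_a|\le1/Q,\ |l_a|\le r\text{ for }a\ge2\}$. For an integer vector $p\ne0$,
\[
\max_{l\in\mathcal K}l\cdot p=\frac{|p_1|}Q+r\sum_{a\ge2}|p_a-p_1\theta_a|\ge1
\]
by the definition of $Q$. Apply (F1) to the point whose coordinates all equal $t/\sum_a\theta_a$. We obtain $l\in\mathbb Z^d$ within distance $O(r)$ of this point, with $|\sum_al_a\theta_a-t|\le K_d/Q$. If $t/r$ is large, all $l_a$ are nonnegative. This proves (i).

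For $0\le i<Q$, choose a point of $\mathcal S$ within $K_\Theta/Q$ of $K_\Theta r+i/Q$, and give it mass $1/Q$. This defines $\nu_r$ and gives the second assertion of (ii). Each point is a sum of $O(r)$ terms. Telescoping along its partial sums gives the first assertion.
\end{proof}

The next lemma runs a ladder. A \emph{ladder of rate $M$} buys term $1$ at rate $2M$ and every other term at rate $M$. Its cover is $\vartheta M$, where $\vartheta:=1+\sum_a\theta_a$.

\begin{lemma}\label{ladder}
There is $\varepsilon>0$ with the following property. Let $M\ge2$ and $T\ge\bar\theta$. Let $Z$ be a continuous It\^o process, zero before time $0$ and constant after time $T$. Suppose that
\begin{equation}\label{tube}
|Z_t|\le\varepsilon M,\qquad|Z_t-Z_s|\le\varepsilon\sqrt M\quad\text{for }|t-s|\le1,
\end{equation}
and that, for all deterministic $k$ and all $p<\infty$,
\begin{equation}\label{noise}
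\Big\|\int k\,dZ\Big\|_{L^p}\le K_p\|k\|_{2}.
\end{equation}
If a ladder of rate $M$ is in force at time $0$, there are adapted purchases for which $e=Y-\vartheta M-Z$ vanishes after time $3T$ and satisfies
\[
|e|\lesssim M,\qquad\E\int_0^\infty e_t^2\,dt\lesssim\frac{T\,\B(M^2)^2}{M^2}.
\]
The constants do not depend on $M$ or $T$.
\end{lemma}

\begin{proof}
We first construct processes $\tilde I^a$, which need not be monotone, and then take their running maxima.

(Step 1: dispersion.) Let $n=\lceil2\log_2M\rceil$, $s_i=2^{i-n}$ and $r_i=2^{\lfloor i/4\rfloor}$. Let $\chi_i$ be the uniform law on $[0,s_i]$ for $0\le i<n$. Let $\chi_{-1}$ be the unit mass at $0$, and let $\chi_n=0$. The processes $Z_i=(\chi_{i-1}-\chi_i)*Z$, $0\le i\le n$, are adapted and add up to $Z$. Define
\[
\hat Z=\sum_i\nu_{r_i}*Z_i,\qquad\tilde I^a_t=Mt+\sum_i(F^a_{r_i}*Z_i)(t),\quad1\le a\le d .
\]
By Lemma \ref{arith},
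\begin{equation}\label{flow}
\sum_{a=1}^d(\tilde I^a_t-\tilde I^a_{t-\theta_a})=(\vartheta-1)M+Z_t-\hat Z_t .
\end{equation}
Since $\sum_ir_i\lesssim\sqrt M$, \eqref{tube} shows that the $a$th summand is $\theta_aM+O(\varepsilon M)$. It follows that $|\hat Z|\lesssim\varepsilon M$.

Let $0\le j\le n$. Let $k=O(1)$ be supported in an interval of length $O(2^{-j})$. If $j<n$, assume also that its Lipschitz constant is $O(2^j)$. We claim that
\begin{equation}\label{red}
\Big\|\sum_{l=0}^{m-1}\int k(s+l)\,d\hat Z_s\Big\|_{L^p}\lesssim(m2^{-j}\kappa_j)^{1/2},\qquad
\sqrt{\kappa_j}:=\sum_{i=0}^n2^{-|i+j-n|/2}\Big(\frac1{Q(r_i)}+s_i+2^{-j}\Big)^{1/2}.
\end{equation}
Indeed, $k_i(s)=\int k(s+y)(\chi_{i-1}-\chi_i)(dy)$ is supported in an interval of length $O(s_i+2^{-j})$, and
\[
\|k_i\|_2^2\lesssim2^{-j}2^{-|i+j-n|}.
\]
For $s_i<2^{-j}$ this follows from the Lipschitz bound, and otherwise from Young's inequality. The Cauchy--Schwarz inequality, applied at each point, and Lemma \ref{arith}(ii) give
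\[
\Big\|\sum_{l<m}\int k_i(\cdot+l+y)\,\nu_{r_i}(dy)\Big\|_2^2\lesssim\Big(\frac1{Q(r_i)}+s_i+2^{-j}\Big)m\|k_i\|_2^2 .
\]
Now \eqref{noise} yields \eqref{red}. We have $\kappa_j\lesssim1$ and $\kappa_0\ge1$. By Young's inequality for sequences,
\begin{equation}\label{kappa}
\kappa:=\sum_{j<n}\kappa_j\lesssim\B(M^2).
\end{equation}

By \eqref{noise}, an increment of $Z_i$ over time $h$ has $L^p$ norm $O(\sqrt h)$, and also $O(h/\sqrt{s_i})$ if $i\ge1$. Summing with weights $r_i$, we find that $H=\hat Z$ and $H_t=\tilde I^a_t-Mt$ satisfy
\begin{equation}\label{incr}
M\|H_t-H_{t-h}\|_{L^p}\lesssim(M^2h)^{1/2}+(M^2h)^{3/4}.
\end{equation}

(Step 2: a renewal plan.) It remains to track $M+\hat Z$ with term $1$. Let $\tilde Z=\hat Z(\cdot-L)$. For $t\in2^{-j}\mathbb Z$, let $\psi_{j,t}(s)=2^{-j}\psi(2^j(s-t))$, and expand
\[
\Pi_0\tilde Z=\sum_l\varsigma_l\varphi(\cdot-l),\qquad(\Pi_{j+1}-\Pi_j)\tilde Z=\sum_t\xi_j(t)\psi_{j,t}.
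\]
Because of the lag $L$, a coefficient with time index $t$ is $\mathcal F_t$-measurable and vanishes for $t\le0$. Define
\[
P_0(s)=Ms+\sum_{l\ge1}(\varsigma_1+\dots+\varsigma_l)\varphi(s-l),\qquad P_{j+1}=P_j+\sum_tv_j(t)\psi_{j,t},\qquad\rho_j=P_j' .
\]
The coefficients $v_j$, $j<n$, are chosen as follows. Put
\[
\eta_j=\varepsilon\sqrt{\kappa_j/\kappa},\qquad R_j=\eta_j\rho_j,\qquad\Gamma_j=2^j\kappa_j\eta_jM .
\]
Let $v_j(t)=u_j(t)=0$ for $t\le0$. For $t>0$, solve
\begin{equation}\label{rule}
v_j(t)+u_j(t)=v_j(t-1)+\xi_j(t),\qquad|v_j(t)|<R_j(t),\qquad u_j(t)\in\frac{\Gamma_j\operatorname{sgn}v_j(t)}{(R_j(t)-|v_j(t)|)^2},
\end{equation}
where $\operatorname{sgn}0=[-1,1]$. If $\rho_j>0$, which Step 3 proves inductively, then $v+u$ increases strictly through all of $\mathbb R$ as $v$ runs over $(-R_j,R_j)$. So \eqref{rule} has a unique solution, and each $P_j$ is adapted. By construction,
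\begin{equation}\label{diff}
P_j(s)-P_j(s-1)=M+\Pi_j\tilde Z(s)-\mathcal U_j(s),\qquad\mathcal U_j:=\sum_{i<j}\sum_tu_i(t)\psi_{i,t}.
\end{equation}

(Step 3: positivity.) As $\sum_l\varphi(\cdot-l)$ is constant, $|\rho_0-M|+|\rho_0'|\lesssim\varepsilon M$. Let $h_j=\sup|\rho_j'|/(2^j\rho_j)$. For small $\varepsilon$, we have $M/2\le\rho_0\le2M$ and $h_0\le1$.

Suppose that $\rho_j>0$ and $h_j\le1$. Then $\rho_j$ varies by at most a factor $e^L$ on the support of $\psi_{j,t}$. Hence $\Delta_j=P_{j+1}-P_j$ satisfies
\[
2^j|\Delta_j|+|\Delta_j'|+2^{-j}|\Delta_j''|\lesssim\eta_j\rho_j .
\]
For small $\varepsilon$, this gives $0<\rho_{j+1}\le\frac32\rho_j$ and $h_{j+1}\le\frac23h_j+O(\eta_j)\le1$. In particular, $\sum_jh_j^2\lesssim1$ and $|P_n-P_0|\lesssim\varepsilon M$.

Let $E_j=\int_0^\infty e^{-s/T}(M/\rho_j)^{16}ds$. Taylor's formula gives
\[
\rho_{j+1}^{-16}\le\rho_j^{-16}\big(1+O(\eta_j^2)\big)-16\rho_j^{-17}\Delta_j' .
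\]
Integrating the last term by parts, with $\Delta_j(0)=0$, we get $E_{j+1}\le\big(1+O(\eta_j(\eta_j+h_j+2^{-j}))\big)E_j$. Since $\sum_j\eta_j^2=\varepsilon^2$, the product of these factors is bounded. Therefore, pathwise,
\begin{equation}\label{riesz}
\int_0^{3T}(M/\rho_j)^{16}\,ds\lesssim T,\qquad0\le j\le n .
\end{equation}

(Step 4: the corrections.) Fix $j$ and $t>0$, and omit the index $j$ from $u,v,\xi,R$. Put $r=\eta_jM$, $u_*=\Gamma_j/r^2$ and
\[
\Xi_m=\Big|\sum_{l=0}^{m-1}\xi(t-l)\Big|+\Big|\sum_{l=0}^{m-1}(\Pi_j\tilde Z)'(t-l)\Big|,\qquad
\mathcal M(t)=\sup_{m\ge1}\frac1m\sum_{l=0}^{m-1}|\mathcal U_j'(t-l)| .
\]
The functionals $\xi(t)$ and $(\Pi_j\tilde Z)'(t)$ vanish on constants. Integration by parts shows that each has the form $2^j\int k\,d\hat Z$, with $k$ as in \eqref{red}. So any $m$ consecutive terms have a sum of $L^p$ norm $O(r\sqrt s)$, where $s=mu_*/r$. By (F3) and summation over dyadic values of $s$, the variable
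\[
G=\sup_{m\ge1}\frac{\Xi_m}{r(s^{2/5}+s)}
\]
is bounded in every $L^p$. We claim that
\begin{equation}\label{ubound}
|u(t)|\lesssim u_*\big(1+G^{10}+(M/\rho_j(t))^2\big)+\eta_j\mathcal M(t).
\end{equation}

If $|v(t)|\le R(t)/2$, this follows from \eqref{rule}. By symmetry, assume that $v(t)>R(t)/2$, and let $z=R(t)-v(t)$. Let $m\ge1$ be the least integer such that $v(t-m)\le0$ or $R(t-m)-v(t-m)\ge2z$. Then $u(t-l)\ge u(t)/4$ for $0\le l<m$, and in either case
\[
v(t)-v(t-m)\ge z-|R(t)-R(t-m)| .
\]
Sum \eqref{rule} over these $m$ dates, and bound the change in $R$ by differentiating \eqref{diff}. This gives
\[
z+\tfrac14mu(t)\le\Xi_m+\eta_jm\mathcal M(t).
\]
Put $y=u(t)/u_*$, so that $z=ry^{-1/2}$. Either $u(t)\le8\eta_j\mathcal M(t)$, or $y^{-1/2}+sy/8\le G(s^{2/5}+s)$. In the second case, either $y\le16G$, or
\[
Gs^{2/5}\ge y^{-1/2}+\frac{sy}{16}\ge(y^{-1/2})^{3/5}\Big(\frac{sy}{16}\Big)^{2/5}\gtrsim y^{1/10}s^{2/5}.
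\]
This proves \eqref{ubound}.

Let $A_j^2=2^{-3j}\E\sum_{t\le2T}u_j(t)^2$. Apply the discrete Hardy--Littlewood inequality to $\mathcal M$ along each class $t+\mathbb Z$. A wavelet of level $i<j$ meets $O(2^{j-i})$ points of $2^{-j}\mathbb Z$. Also, sums of powers of $\rho_j$ over this grid are comparable to $2^j$ times the integrals, because $h_j\le1$. Thus \eqref{riesz} and \eqref{ubound} give
\[
A_j\lesssim\frac{\sqrt T\,\kappa_j}{\eta_jM}+\varepsilon\sum_{i<j}2^{i-j}A_i ,
\]
with a constant independent of small $\varepsilon$. We now fix $\varepsilon$ so small that the last term can be absorbed in $\ell^2$ and that the $O(\varepsilon M)$ terms in Step 5 are at most $M/2$. By orthogonality of the wavelets,
\begin{equation}\label{energy}
\E\int_0^{2T}\mathcal U_n^2\,ds\le\sum_jA_j^2\lesssim\frac T{M^2}\sum_j\frac{\kappa_j^2}{\eta_j^2}\lesssim\frac{T\kappa^2}{M^2}.
\end{equation}

(Step 5: monotone purchases.) Let $\theta_0=1$ and $\tilde I^0_t=P_n(t)+\sum_{l=0}^{L-1}\hat Z_{t-l}$. Then
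\begin{equation}\label{zero}
\tilde I^0_t-\tilde I^0_{t-1}=M+\hat Z_t+(\Pi_n\tilde Z-\tilde Z)(t)-\mathcal U_n(t).
\end{equation}
By \eqref{red} with $j=n$ and $m=1$, the third term has second moment $O(M^{-2})$. Steps 1 and 3 show that
\[
\tilde I^a_t-\tilde I^a_{t-\theta_a}=\theta_aM+O(\varepsilon M)\in[M/2,\,2\theta_aM],\qquad0\le a\le d .
\]
We buy term $\theta_a$ according to $I^a_t=\sup_{s\le t}\tilde I^a_s$, for $0\le a\le d$. Before time $0$, this is the given ladder. The displayed bounds pass to running maxima, so $Y\asymp M$. They also show that the supremum is attained in $[t-\theta_a,t]$.

Let $f(t)=\sup_{0<h\le1}h^{-1}\int_{t-h}^tM/\rho_n$ if $a=0$, and $f=1$ otherwise. Jensen's inequality gives $\int_{t-h}^t\rho_n\ge Mh/f(t)$ for $a=0$ and $h\le1$. By \eqref{incr} and (F3), there is $G_t$, bounded in every $L^p$, such that
\[
M(I^a_t-\tilde I^a_t)\le\sup_{s\ge0}\Big(G_t(1+s^{4/5})-\frac s{f(t)}\Big)\lesssim G_t+G_t^5f(t)^4 ,
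\]
where $s$ stands for $M^2h$. The Hardy--Littlewood inequality in $L^{16}$ and \eqref{riesz} yield $\E\int_0^{2T}(I^a-\tilde I^a)^2dt\lesssim T/M^2$. Together with \eqref{flow}, \eqref{kappa}, \eqref{energy} and \eqref{zero}, this proves the required estimate on $[0,2T]$.

The whole path of $e$ is continuous and known at time $T$. Let $t'$ be the first minimizer of $|e|$ on $[T,2T]$. After $t'$, we replace the above purchases by perpetual renewal of the book at $t'$, multiplied at its first renewal by $(\vartheta M+Z_T)/Y_{t'}$. The error is then at most $|e_{t'}|$ until $t'+\bar\theta$, and zero afterwards. Since $\bar\theta e_{t'}^2\le\int_T^{2T}e^2$ for the original error, the proof is complete.
\end{proof}

The following lemma builds ladders out of an arbitrary book.

\begin{lemma}\label{cycle}
Let $K\ge1$ and $0<\varepsilon_0\le1/4$. There are $M_*,\varepsilon_2>0$ such that the following holds for $M\ge M_*$. Let $Z_t=\int_0^t(\beta\,ds+\gamma\,dW)$ with $|\beta|\le K/M$ and $|\gamma|\le K$. Let a book of size $M+\varkappa$, $\varkappa\ge0$, be in force at time $0$. Then there are stopping times $\zeta\le M^2$ and $\zeta'\in[\zeta+\bar\theta,\zeta+2\bar\theta]$, and purchases, such that $e_t=Y_t-M-Z_{t\wedge\zeta}$ satisfies:
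\begin{itemize}
\item[(a)] $|Z|\le\varepsilon_0M$ on $[0,\zeta]$, and $\Pb(\zeta\ge\varepsilon_2M^2)\ge1/2$;
\item[(b)] $|e_t|\le\varepsilon_0M+\varkappa\one\{t<\bar\theta\}$;
\item[(c)] $\E\int_0^{\zeta'}e^2dt\lesssim\varkappa^2+\B(M^2)^2$ and $\E e_{\zeta'}^2\lesssim\B(M^2)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\B=\B(M^2)$. Let $t_0=0$, and $t_i=2^{i+2}(K_\Theta+\bar\theta)$ for $i\ge1$. For a large constant $K_1$, put
\[
M_i^2=K_12^iQ(2^i)\B .
\]
For a small constant $\varepsilon_1$, let $i_*$ be the first index with $M_i\ge\varepsilon_1M$, and redefine $M_{i_*}=\varepsilon_1M$. Then $\sum_{i\le i_*}M_i\le5\varepsilon_1M$. Also $2^{i_*}\le M^2$, so that $\sum_{i\le i_*}1/Q(2^i)\le\B$. Stage $i<i_*$ is the interval $[t_i,t_{i+1}]$, and stage $i_*$ is $[t_{i_*},t_{i_*}+M^2]$.

Let $\zeta$ be the first time at which the increment of $Z$ within the current stage $i$ reaches one of the bounds in \eqref{tube}, with $M_i$ in place of $M$. We cap $\zeta$ at $M^2$. By the BDG inequality with exponents $2$ and $4$, a bound is reached in the first $s$ time units of stage $i$ with probability $O((s+1)/M_i^2)$. Hence
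\[
\Pb(\zeta<\varepsilon_2M^2)\lesssim\frac1{K_1}+\frac{\varepsilon_2+M^{-2}}{\varepsilon_1^2}.
\]
Choosing $\varepsilon_1$ small first, and then $K_1,\varepsilon_2,M_*$, we obtain (a).

Let $Z^{[i]}$ collect the increments of $Z_{\cdot\wedge\zeta}$ during stage $i$. It satisfies \eqref{tube}. It also satisfies \eqref{noise}, by the BDG inequality and because its drift is at most $K/M$ on an interval of length at most $M^2$.

For $i\ge1$, start a new ladder whose rate rises linearly from $0$ at time $t_i/2$ to $M_i$ at time $3t_i/4$, and then stays constant. Its cover $B_i$ rises from $0$ to $\vartheta M_i$ during $[t_i/2,t_i]$, with slope $O(M_i/t_i)$. From time $t_i$ on, run it by Lemma \ref{ladder} with noise $Z^{[i]}$. Its cover becomes $B_i+Z^{[i]}+e_i$, where
\[
\E\int e_i^2\lesssim\frac{t_i\B^2}{M_i^2}\lesssim\frac{\B}{Q(2^i)}\quad(i<i_*),\qquad\E\int e_{i_*}^2\lesssim\B^2 .
\]
For $i=0$, make the purchases of Lemma \ref{ladder} although the initial ladder is missing. This adds an error of at most $\vartheta M_0$ before time $\bar\theta$.

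We make room for these ladders by running down the old book, splitting all its treaties in the same proportions. An amount $\varkappa+\vartheta M_0$ lapses at its first expiry. For each $i\ge1$, an amount $dB_i(s)$ is assigned the date $s$. The remainder is renewed forever. A treaty that expires at $s_0\le\bar\theta$ and is assigned the date $s$ is renewed along a chain that ends at the first point of $s_0+\mathcal S$ not before $s$. By Lemma \ref{arith}(i), it lapses at most $K_\Theta/Q(2^i)$ too late. The resulting error $e_i'$ therefore satisfies
\[
0\le e_i'(t)\le B_i(t)-B_i\big(t-K_\Theta/Q(2^i)\big),\qquad\int(e_i')^2\lesssim\frac{M_i^2}{t_iQ(2^i)^2}\lesssim\frac{\B}{Q(2^i)} .
\]

Thus $e$ is the sum of the $e_i$, the $e_i'$, and a term bounded by $(\varkappa+\vartheta M_0)\one\{t<\bar\theta\}$. Since $|e_i|+|e_i'|\lesssim M_i$, (b) holds for small $\varepsilon_1$. For $1\le i<i_*$, both errors are supported in $[t_i/2,4t_i]$, so the supports have bounded overlap. As $M_0^2\lesssim\B$, summation gives
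\[
\E\int_0^\infty e^2\lesssim\varkappa^2+\B^2,\qquad\E\int_{\bar\theta}^\infty e^2\lesssim\B^2 .
\]
The whole path of $e$ is right-continuous and known at time $\zeta$. We can therefore choose an $\mathcal F_\zeta$-measurable $\zeta'\in[\zeta+\bar\theta,\zeta+2\bar\theta]$ with $e_{\zeta'}^2\le1+\int_{\bar\theta}^\infty e^2$. This proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $N=\Lambda^+\le\delta^{-1/2}$, and let $N^c$ be $N$ minus its jumps. On any interval, the oscillation of $N^c$ is at most $K+1$ times that of $\Lambda^c$. For a stopping time $S$, the oscillation $O_S$ of $\Lambda^c$ on $[S,S+3\bar\theta]$ has bounded conditional moments of all orders.

(Part I: the strategy.) Buy $N_0$ at time $S_0=0$, and proceed in cycles $(S_k,S_{k+1}]$. Each jump of $N$ is bought at once with term $1$, and is renewed until its cycle ends. The other purchases depend on $M=N_{S_k}$.
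\begin{itemize}
\item \emph{Active cycle: $S_k<T$ and $M\ge M_*$.} Top the book up to $M$ if necessary. Apply Lemma \ref{cycle} with $\varepsilon_0=1/(4K)$ to the increments of $\Lambda^c$, conditionally on $\mathcal F_{S_k}$. Put $S_{k+1}=S_k+\zeta'$.
\item \emph{Idle cycle: $S_k<T$ and $M<M_*$.} Let the book lapse, and put $S_{k+1}=S_k+\bar\theta$.
\item \emph{Final cycle: $S_k\ge T$.} Top up to $M$ or let the excess lapse, and renew the amount $M$ forever.
\end{itemize}
Let $\varkappa_k=|Y_{S_k}-N_{S_k}|$ before topping up. In an active cycle, $\Lambda>0$ until $S_k+\zeta$. So $Y-N$ equals the error in Lemma \ref{cycle} until that time, and differs from it by $O(O_{S_k+\zeta})$ afterwards. Let $w_k=\B(M^2)^2$ for an active cycle and $w_k=0$ for the final one. For an idle cycle, let $w_k=\E[(M+\operatorname{osc}N^c)^2\mid\mathcal F_{S_k}]$, with the oscillation taken over the cycle. Then
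\[
\E\Big[\int_{S_k}^{S_{k+1}}(Y-N)^2dt\,\Big|\,\mathcal F_{S_k}\Big]\lesssim\varkappa_k^2+w_k,\qquad\E[\varkappa_{k+1}^2\mid\mathcal F_{S_k}]\lesssim w_k .
\]
Next, $Y\Lambda^-\le(Y-N)^2+(\Lambda^-)^2\one\{Y>0\}$. If $Y_t>0>\Lambda_t$, then $t\in[S,S+3\bar\theta]$ and $\Lambda_S>0$, where $S$ is $0$, a jump time of $N$, or the time $S_k+\zeta$ of an active cycle. In that case $\Lambda_t^-\le O_S$. Altogether,
\begin{equation}\label{total}
\E\int_0^\infty e^{-q\delta t}\ell(Y,\Lambda)\,dt\lesssim1+\E\sum_ke^{-q\delta S_k}w_k .
\end{equation}

(Part II: counting cycles.) Suppose that the original target is at least $1/K$. Then no cycle is idle, and each active cycle lasts a time of order $1/\delta$ with conditional probability at least $1/2$. Hence \eqref{total} is $O(\B(1/\delta)^2)$.

In general, let $\phi(y)=(1+|y|)^{-3/2}$. Call a cycle exceptional if it contains $T$ or a jump of $\Lambda$. There are at most $K+1$ such cycles. We claim that, for $S_k<T$,
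\begin{equation}\label{count}
w_k\lesssim\E\Big[\int_{S_k}^{S_{k+1}\wedge T}\phi(\Lambda_t)\,dt+\delta^{-1/2}\one\{\text{exceptional}\}\,\Big|\,\mathcal F_{S_k}\Big]+\delta^{1/2}.
\end{equation}
For an active cycle, $w_k\lesssim\sqrt M\asymp M^2\phi(M)$, and \eqref{count} follows from Lemma \ref{cycle}(a). In an idle cycle that is not exceptional,
\[
M+\operatorname{osc}N^c\le2(\Lambda_{S_k}+O_{S_k})^+ ,
\]
and the right-hand side has conditional second moment $O(\phi(\Lambda_{S_k}))$. Moreover, $O_{S_k}=O(1)$ with conditional probability at least $1/2$, so $\phi(\Lambda_{S_k})$ is bounded by a multiple of the right-hand side of \eqref{count}. In an exceptional idle cycle, we use $(M_*+O_{S_k})^2\lesssim\delta^{-1/2}+\delta^{1/2}O_{S_k}^4$. This proves \eqref{count}.

All cycles but the final one have length between $1$ and $O(1/\delta)$. So \eqref{total} is at most a multiple of
\[
\delta^{-1/2}+\E\int_0^Te^{-q\delta t}\phi(\Lambda_t)\,dt .
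\]
Apply It\^o's formula to $e^{-q\delta t}\Phi(\Lambda_t)$, where $\Phi''=\phi$. Here $\Phi'$ is bounded, $\Phi(\Lambda)=O(\delta^{-1/2})$, the drift is $O(\sqrt\delta)$, and $|\gamma|\ge1/K$. Thus the last expectation is $O(\delta^{-1/2})$. Multiplying by $\delta^2$ gives both bounds of the proposition.

(Part III: admissibility.) Let $\omega_t$ be the largest oscillation of $N^c$ over subintervals of $[0,t]$ of length at most $2\bar\theta$. By Lemma \ref{cycle}(b) and the rules above, an inherited error disappears within time $\bar\theta$, and
\[
|Y_t-N_t|\le2(\varepsilon_0\delta^{-1/2}+M_*+\omega_t).
\]
Hence $Y\le\delta^{-1/2}$ until $\omega_t$ reaches $\delta^{-1/2}/(8K)$. At that time we stop buying, which makes the cover admissible. By the sixth moment bound on oscillations, the expected discount factor at that time is $O(\delta^2)$. Since $\ell$ is bounded in the original units, the estimates are unchanged.
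\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
(Part I: a local bound.) All expiries in $(t,t+1]$ are known at time $t$, and their total is at most $Y_t$. We claim that there is $p_0>0$ with the following property. If $J\subset(t,t+1]$ is an $\mathcal F_t$-measurable interval of length $h$ in which at most $p_0\sqrt h$ expires, then
\begin{equation}\label{local}
\Pb\Big(\int_J(Y-\Lambda)^2ds\ge\tfrac14p_0^2h^2\,\Big|\,\mathcal F_t\Big)\ge p_0 .
\end{equation}
Let $k$ be the tent function of height $1$ on $J$. Then $\int k\,dY\ge-p_0\sqrt h$. The variable $\int k\gamma\,dW$ is conditionally centred, with second moment $\asymp h$ and fourth moment $O(h^2)$. Its negative part therefore has mean $\gtrsim\sqrt h$. By the Paley--Zygmund inequality, the variable is at most $-3p_0\sqrt h$ with probability at least $p_0$, if $p_0$ is small. The drift contributes $O(h\sqrt\delta)$. On this event,
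\[
-\int k'(Y-\Lambda)\,ds=\int k\,d(Y-\Lambda)\ge p_0\sqrt h .
\]
Since $\|k'\|_2^2=4/h$, \eqref{local} follows.

(Part II: proof of (ii).) Suppose that $\Lambda_t\ge1$. For a small constant $h_1$, the target stays positive on $[t,t+h_1]$ with conditional probability at least $1-p_0/2$. Suppose also that $Y_t\le3$, or that the expiries lie on a unit grid. Divide $[t,t+h_1]$ into intervals of a small constant length $h$. One of them satisfies the hypothesis of \eqref{local}, so
\[
\E\Big[1\wedge\int_t^{t+1}(Y-\Lambda^+)^2ds\,\Big|\,\mathcal F_t\Big]\gtrsim1 .
\]
If instead $Y_t>3$ and $\Lambda_t\le2$, then $(Y_t-\Lambda_t^+)^2\ge1$. Integrate over $t<T$. The times $t>T-1$ contribute at most $1$ to the truncated integrals. Returning to the original units gives (ii).

(Part III: proof of (i).) Write $e=Y-\Lambda$, and let $k$ be an integer. Suppose that at most $8D$ expires in a union of $Q$ disjoint intervals of length $1/(2Q)$ in $(k,k+1)$, where $D\ge\sqrt Q$ is $\mathcal F_k$-measurable. Take $h=(p_0/64)^2D^{-2}$. The union contains at least $1/(4h)$ disjoint intervals of length $h$. In at least half of them, at most $64Dh=p_0\sqrt h$ expires. By \eqref{local},
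\begin{equation}\label{period}
\E\Big[D^{-2}\wedge\int_k^{k+1}e^2ds\,\Big|\,\mathcal F_k\Big]\gtrsim D^{-2}.
\end{equation}
Take $Q=1$ and $D=\delta^{-1/2}$, and sum over $k<T$. This gives $\mathcal E+\delta\gtrsim1$ for the rescaled loss, and hence $\mathcal E\gtrsim1$.

To obtain the factor $\B$, fix $1\le k<1/\delta$, let $Q=Q(16k)$, and define
\[
w(s)=\Big(\|Qs\|-\frac s{16k}\Big)^+,\qquad s\ge0 .
\]
Since $\|Q\theta_a\|\le1/(16k)$ and $\theta_a\ge1$, we have $w(s+\theta_a)\le w(s)$. Every treaty thus expires at a weight no greater than the weight at which it was bought. The book starts empty and $w(0)=w(k)=0$. Hence the book at time $k$, with each treaty weighted by $w$ at its expiry, has total weight at most
\[
\int_{[0,k]}w\,dY=\int_0^kw\,d\Lambda-\int_0^kw'e\,ds\le D_k:=\sqrt Q+\Big|\int_0^kw\,d\Lambda\Big|+2Q\int_0^k|e|\,ds .
\]
The set $\{s\in(k,k+1):\|Qs\|\ge1/4\}$ consists of $Q$ intervals of length $1/(2Q)$, and $w\ge1/8$ on it. So \eqref{period} applies with $D=D_k$, and
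\[
\E\sum_{1\le k<T}D_k^{-2}\lesssim\mathcal E+1 .
\]
Let $\Sigma=\sum_{1\le k<1/\delta}1/(kQ(16k))$. We have $\E(\int_0^kw\,d\Lambda)^2\lesssim k$. Hardy's inequality gives $\sum_{k<T}(k^{-1}\int_0^k|e|)^2\le4\int_0^Te^2$. Therefore
\[
\E\sum_{1\le k<T}\frac{D_k^2}{k^2Q(16k)^2}\lesssim1+\Sigma+\mathcal E .
\]
For $0<\lambda\le1$, use $2\lambda/(kQ)\le D_k^{-2}+\lambda^2D_k^2/(kQ)^2$. As $\Pb(T=1/\delta)\ge1/K$, we obtain
\[
\lambda\Sigma\lesssim1+\mathcal E+\lambda^2\Sigma .
\]
A small fixed $\lambda$ yields $\Sigma\lesssim1+\mathcal E\lesssim\mathcal E$. Grouping the $k$ dyadically shows that $\B(1/\delta)\lesssim1+\Sigma$, which proves (i).
\end{proof}

\section{Proofs of the Results in Section \ref{s:main}}\label{a:B}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
We return to the original units.

(Part I: upper bounds.) Let $X^*$ be the benchmark reserve, continued past ruin with the same feedback, and let $c_{j(t)}$ be its dividend rate. Let $\Lambda_t=1-\alpha_{j(t)}(X^*_t)$, stopped at the first time $T$ at which $j(t)=m$ or $X^*_t=-2$. By Proposition \ref{bench}, $\Lambda$ satisfies the assumptions of Proposition \ref{upper}. Under the hypothesis of Theorem \ref{thm2}, it is also bounded away from zero.

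Combine an admissible cover $Y$ with the benchmark's dividend process, and put
\[
\mathcal E=\E\int_0^\infty e^{-qt}\ell(Y_t,\Lambda_t)\,dt,\qquad\Delta_t=-\int_0^t(Y-\Lambda^+)(\mu\,ds+\sigma\,dW).
\]
Then $X=X^*+\Delta$ until $X^*$ hits $-2$. The drift of $e^{-qt}\Delta_t^2$ is at most a constant times $e^{-qt}(Y-\Lambda^+)^2$. The BDG inequality therefore gives $\E\sup_te^{-qt}\Delta_t^2\lesssim\mathcal E$.

Let $\zeta$ be the first time at which $|\Delta|=1$. Before $\tau\wedge\zeta$, we have $X^*\ge-1$ and $0\le X\le z_{j(t)}+1$. Apply It\^o's formula to $e^{-qt}U_{j(t)}(X_t)$ up to $\tau\wedge\zeta$. This bounds $V^0(x)-J$ by three terms.
\begin{itemize}
\item The running term is controlled by \eqref{loss}. Since $\ell(y,\lambda')\lesssim\ell(y,\lambda)+|\lambda-\lambda'|^2$ and $\alpha_j$ is Lipschitz, it is at most a multiple of $\mathcal E+\E\int_0^\infty e^{-qt}\Delta_t^2dt$. The last integral is $O(\mathcal E)$ by It\^o's isometry and the Cauchy--Schwarz inequality.
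\item At a dividend increase, $X^*=z_j$. By tangency, $|U_j-U_k|(X)\lesssim\Delta^2$.
\item The terminal term is $O(\E e^{-q\zeta})$.
\end{itemize}
Each term is $O(\mathcal E)$. Proposition \ref{upper} now gives the upper bounds on $\mathcal R$. For a common renewal date, take $Y_t=\Lambda^+_{\delta\lfloor t/\delta\rfloor}$. Then $\ell(Y_t,\Lambda_t)\lesssim|\Lambda_t-\Lambda_{\delta\lfloor t/\delta\rfloor}|^2$, and $\mathcal E\lesssim\delta$.

(Part II: localization.) Take any strategy with an admissible $\delta$-cover, and let $\epsilon=V^0(x)-J$. For the lower bounds, we may assume that $\epsilon\le\delta$. For Theorem \ref{thm2}, let $j=1$. For Theorem \ref{thm1}, let $j$ be as in its statement, and define $x_*\in(0,z_j)$ by $\alpha_j(x_*)=1$.

If $j>1$, choose $x'\in(\max_{i<j}z_i,z_j)$. We have $U_j'\le1$ at both ends of this interval, so strict convexity of $\log U_j'$ gives $U_j'(x')<1$. Choose open intervals $O_2\Subset O_1\Subset O_0\Subset(0,z_j)$ such that $O_2$ contains $x$, and also $x'$ and $x_*$ when they are defined. Let $T_0$ be the first time at which $X\notin O_0$ or $C>c_j$.

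At a point of $O_0$, each $V_i$ with $i\le j$ coincides on the right with some $U_k$, $i\le k\le j$, and
\[
-\mathcal L^{y,c_i}V_i=-\mathcal L^{y,c_k}U_k+(c_k-c_i)(1-U_k').
\]
The last term is nonnegative. For $i<j$, it is bounded below on a small neighbourhood $O'\subset O_2$ of $x'$. (Let $O'$ be empty if $j=1$.) Also, $V_j-V_{j+1}$ is bounded below on $\overline{O_0}$. Write $A=1-Y$ and $a_0=\min_k\inf(\alpha_k\wedge1)>0$. Then \eqref{loss} and \eqref{ident} imply
\begin{equation}\label{small}
\begin{aligned}
&\Pb(T_0\le3,\ C_{T_0}>c_j)\\
&\quad+\E\int_0^{T_0\wedge3}\Big[\big((a_0-A)^+\big)^2+\one\{C<c_j,X\in O'\}+\one\{C=c_j\}\big(A-\alpha_j(X)\wedge1\big)^2\Big]dt\lesssim\epsilon .
\end{aligned}
\end{equation}

Let $S=0$ if $j=1$, and $S=2$ otherwise. We claim that the event $\Omega_1=\{T_0>S,\ C_S=c_j,\ X_S\in O_2\}$ has probability $\gtrsim1$. For $j=1$, \eqref{small} and the triviality of $\mathcal F_0$ give $\Pb(\Omega_1)=1$.

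For $j>1$, let $X'$ have the same starting point and drift as $X$, and volatility $\sigma(A\vee a_0)$. By \eqref{small}, $\E\sup_{t\le T_0\wedge2}|X_t-X_t'|^2\lesssim\epsilon$. An It\^o process with bounded drift, and with volatility bounded above and away from zero, stays in a given tube around a smooth path from its starting point with probability bounded below. This follows from Girsanov's theorem and a time change. Hence, with probability $\gtrsim1$, $X'$ stays well inside $O_2$ on $[0,2]$ and well inside $O'$ on $[1,2]$. By \eqref{small}, $\Omega_1$ occurs on this event except with probability $O(\epsilon)$. This proves the claim.

(Part III: lower bounds.) On $\Omega_1$, let $\hat X$ start from $X_S$ at time $S$ and follow the benchmark feedback at the fixed rate $c_j$. Let $\hat T$ be its exit time from $O_1$, capped at $S+1$. Put $T=T_0\wedge\hat T$ on $\Omega_1$, and $T=S$ elsewhere. The coefficients of $\hat X$ are Lipschitz, so Gronwall's lemma and \eqref{small} give
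\[
\E\Big[\one_{\Omega_1}\sup_{S\le t\le T}|X_t-\hat X_t|^2\Big]\lesssim\epsilon,\qquad\Pb(\Omega_1,\ T<\hat T)\lesssim\epsilon\le\delta .
\]
Let $\Lambda=1-\alpha_j(\hat X)$ on $\Omega_1$ until $\hat T$, and let it move as a Brownian motion otherwise. By \eqref{small},
\[
\E\int_S^T(Y-\Lambda^+)^2dt\lesssim\epsilon .
\]
Since $\alpha_j'$ is bounded below on $O_1$, Proposition \ref{lower} applies from time $S$. The diffusion $\hat X$, killed on leaving $O_1$, is nondegenerate and has a continuous positive transition density (It\^o and McKean, 1965, Section 4.11).

In the setting of Theorem \ref{thm2}, we have $S=0$, $\Lambda>0$ on $[0,T]$ and $\Pb(T=1)\gtrsim1$. Proposition \ref{lower}(i) gives $\epsilon\gtrsim\delta^2\B(1/\delta)$.

In the setting of Theorem \ref{thm1}, the condition $\sqrt\delta\le\Lambda\le2\sqrt\delta$ confines $\hat X$ to an interval of length $\asymp\sqrt\delta$ near $x_*$. The expected time spent there before $\hat T$ is $\gtrsim\sqrt\delta$. Replacing $\hat T$ by $T$ changes it by $O(\delta)$. Proposition \ref{lower}(ii) gives $\epsilon\gtrsim\delta^{3/2}$.

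In both settings, $\E\int_S^T\one\{\Lambda\ge\sqrt\delta\}dt\gtrsim1$. Hence $\epsilon\gtrsim\delta$ for a common renewal date.

(Part IV: two terms.) If $\theta$ is rational, $Q(r)$ is bounded and the series diverges. If $\theta$ is irrational, the best approximation property of convergents gives $Q(r)=Q_k$ for $\|Q_k\theta\|\le1/r<\|Q_{k-1}\theta\|$. Moreover, $\|Q_k\theta\|\asymp1/Q_{k+1}$. Hence $Q(2^i)=Q_k$ for $\log_2(Q_{k+1}/Q_k)+O(1)$ values of $i$. The $Q_k$ grow at least geometrically, so $\sum_k(1+\log Q_k)/Q_k<\infty$. Thus $\sum_i1/Q(2^i)$ converges if and only if \eqref{brjuno} holds.
\end{proof}

\end{document}
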